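# Tuning Harmonic-Coupled Riccati Equations: Hardness of Scalar Weights and a Convex Design with Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of consensus-on-information distributed filters is governed by harmonic-coupled Riccati equations (HCREs), and the choice of their scalar weights has been left open. We study this problem for time-invariant Gaussian systems with positive definite noise covariances, on a known, fixed, strongly connected network of $N$ nodes with one exchange per sampling period. We first show that the best total error attainable by constant scalar weights is NP-hard to approximate within $2^{N^{1-\varepsilon}}$. This holds for the HCRE bound and for the true error, even for a fixed two-dimensional plant. We then show that constant matrix weights avoid this obstacle. One semidefinite program, solved offline, gives a filter in which each node broadcasts only its estimate, and its value never exceeds the best HCRE bound. For a fixed plant and bounded signal-to-noise ratios, this value is within a factor polynomial in $N$ of the weighted total error of the best algorithm with unlimited bandwidth and memory. The factor is independent of the network if the sensors come from a fixed finite list and the unit-circle eigenvalues are semisimple. For general sensors, some polynomial loss is unavoidable for filters of this form. Scalar weights can lose an exponential factor even on a path.

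## I. Introduction

### A. Background

When the nodes of a sensor network communicate only once per sampling period, consensus is never reached, and accuracy depends on how each node weighs its neighbors. The consensus-on-information distributed filter (CIDF) [2], built on covariance intersection [3], is a standard method for this regime. It and its variants [4], [5] are stable under collective observability for essentially any positive weights. A designer also needs to know which weights to use, and how far the resulting filter is from the best estimator that the network permits.

### B. Tuning of Harmonic-Coupled Riccati Equations

Qian, Duan, Duan and Shi [1] made the first question precise. They showed that the covariance recursions of these filters converge to the unique solution of the HCREs

$$
P_i=A\bar P_iA^\top+Q,\qquad \bar P_i=\Big(\sum_{j=1}^N l_{ij}P_j^{-1}+\nu_{ij}C_j^\top R_j^{-1}C_j\Big)^{-1},\tag{1}
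$$

and that the true error covariance converges to the solution of a discrete-time Lyapunov equation (DLE). They left open how to optimize the weights $\mathcal L=[l_{ij}]$ and $\nu=[\nu_{ij}]$ efficiently. Their convergence theory has since been extended to periodic systems [6].

Existing designs follow three lines.

- The fusion step can be optimized at each node and time [7]–[9]. This does not account for the effect of a choice on other nodes at later times.
- Matrix gains can be computed by stepwise optimization of a global covariance recursion [10]–[12]. In the recent design [12], convergence of that recursion is left open. Joint optimization of gains and weights is nonconvex in general [13].
- Riccati or matrix inequality conditions can certify stability or a performance level [14]–[16]. They do not compare that level with the optimum.

The natural benchmark gives each node every measurement that could have reached it. For static parameters, exchanging estimates is known not to attain this benchmark exactly on some graphs [17]. We are not aware of an earlier one-exchange design, with messages of the dimension of the state, that is guaranteed to be within a polynomial or constant factor of it on every network. Hardness is known for sensor selection [18], where the choice is discrete. In the present problem all sensors are available and the parameters are continuous.

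### C. Contributions

1. Tuning $(\mathcal L,\nu)$ is NP-hard to approximate within $2^{N^{1-\varepsilon}}$, for both the HCRE objective and the DLE objective. This holds for $A=2I_2$, $Q=I_2$ and undirected graphs (**Theorem 1**).

2. We prove a superposition property of a semidefinite program (SDP) for constant matrix weights. Certain estimators, designed separately for each node and state direction, can be merged into one filter whose total cost is at most the sum of their cost bounds. Hence the SDP value is at most the best HCRE bound, even if each node and direction may use its own $\mathcal L$ (**Theorem 2**).

3. For a fixed plant with $Q>0$ and collectively detectable sensors of bounded signal-to-noise ratio, the SDP value is within a polynomial factor of the benchmark on every strongly connected network. The factor is $O(N)$ when $A$ has no eigenvalue on the unit circle (**Theorem 3**). It is $O(1)$ for a fixed finite list of sensor models, under a condition on the unit-circle modes (**Theorem 4**). For general sensors, no matrix-weighted filter avoids some polynomial loss (**Theorem 5**).

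The SDP itself uses the classical device of block-diagonal Lyapunov matrices [19]; what is new is the guarantees. Our use of second moments along a random walk comes from Markov jump systems [20], whose connection with distributed filtering appears in [14], [21]. The reduction follows the idea of encoding satisfiability by edge orientations [22].

Section II defines the filters and the benchmark. Section III treats scalar weights and Section IV treats matrix weights. Section V works out two examples, and Section VI concludes.

*Notation:* Inequalities between symmetric matrices are in the positive semidefinite order. $X^+$ is the pseudoinverse, $\|X\|$ the spectral norm and $\|X\|_F$ the Frobenius norm. For vectors, $|\cdot|$ is the Euclidean norm, and $\|z\|^2=\sum_t|z_t|^2$ for a sequence. Bold letters denote block matrices, for example $\mathbf U=\operatorname{diag}(U_i)$ and $\mathbf W=[W_{ij}]$. A block determined by symmetry is written $\star$.

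## II. Preliminaries and Problem Formulation

### A. System Model

The plant and sensors are

$$
x_{k+1}=Ax_k+\omega_k,\qquad y_{i,k}=C_ix_k+v_{i,k},\qquad i=1,\dots,N,\tag{2}
$$

with $x_k\in\mathbb R^n$. The initial state and the white noises are independent and Gaussian, with noise covariances $Q>0$ and $R_i>0$. Replacing $C_i$ by $R_i^{-1/2}C_i$, we take $R_i=I$, so that $\|C_i\|$ measures the signal-to-noise ratio. Let $C$ stack the $C_i$. Node $i$ hears the nodes of $\mathcal N_i$ once per period, and $i\in\mathcal N_i$.

**Assumption 1.** The graph is strongly connected and $(A,C)$ is detectable.

**Assumption 2.** $A$ is invertible and $(A,C)$ is observable.

Assumption 1 holds throughout. Assumption 2 is needed only where HCREs appear.

### B. Scalar-Weighted and Matrix-Weighted Filters

A *tuning* is a pair $(\mathcal L,\nu)$ of nonnegative primitive matrices, with $\mathcal L$ row stochastic and $l_{ij}=\nu_{ij}=0$ for $j\notin\mathcal N_i$. Its steady-state filter is

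$$
\hat x_{i,k+1|k}=A\bar P_i\sum_j\big(l_{ij}P_j^{-1}\hat x_{j,k|k-1}+\nu_{ij}C_j^\top y_{j,k}\big).\tag{3}
$$

CIDF is the case $\nu=\mathcal L$. The one-exchange, constant-weight versions of [4], [5] correspond to other choices of $\nu$.

**Lemma 1** ([1, Theorems 1, 2 and Section IV], [2]). *Under Assumption 2, for every tuning, (1) has a unique positive definite solution, and iterating (1) converges to it from any positive definite start. The covariance of the stacked prediction errors converges to the solution of*

$$
\mathcal P=\mathcal A\mathcal P\mathcal A^\top+\Gamma\Gamma^\top+\mathbf 1\mathbf 1^\top\otimes Q,\tag{4}
$$

*where $\mathcal A=[l_{ij}A\bar P_iP_j^{-1}]$ and $\Gamma=[\nu_{ij}A\bar P_iC_j^\top]$. If $\nu=\mathcal L$, then $\mathcal P_{ii}\le P_i$.*

A *matrix-weighted filter* has the form

$$
\begin{aligned}
\hat x_{i,k|k}&=\hat x_{i,k|k-1}+K_i(y_{i,k}-C_i\hat x_{i,k|k-1}),\\
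\hat x_{i,k+1|k}&=\sum_{j\in\mathcal N_i}W_{ij}\hat x_{j,k|k},\qquad \sum_{j\in\mathcal N_i}W_{ij}=A.
\end{aligned}\tag{5}
$$

Each node stores and broadcasts one $n$-vector, as in the steady-state CIDF. Put $\mathcal A=\mathbf W(I-\mathbf K\mathbf C)$ and $\Gamma=\mathbf W\mathbf K$. The filter is *stable* if $\mathcal A$ is Schur stable, and its steady-state covariance then again solves (4).

### C. Problem Formulation

Let $\tau_{rj}$ be the number of hops needed for data to travel from $j$ to $r$, with $\tau_{rr}=1$. In any algorithm with one exchange per period, the prediction of $x_k$ at node $r$ can depend on $y_{j,k-t}$ only if $t\ge\tau_{rj}$. The conditional mean given all these data is optimal.

By standard Kalman theory [23], its steady-state covariance is $\Pi_r=X_0$, where

$$
X_{t-1}=A\Big(X_t^{-1}+\sum_{j:\tau_{rj}\le t}C_j^\top C_j\Big)^{-1}A^\top+Q,\qquad t\ge1,\tag{6}
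$$

and $X_t$ is the stabilizing solution of the centralized Riccati equation for $t\ge N$.

Given cost matrices $M_i>0$, define

$$
J_{\rm opt}=\sum_i\operatorname{tr}(M_i\Pi_i),\quad
J_{\rm dle}=\inf_{\mathcal L,\nu}\sum_i\operatorname{tr}(M_i\mathcal P_{ii}),\quad
J_{\rm hcre}=\inf_{\nu=\mathcal L}\sum_i\operatorname{tr}(M_iP_i).\tag{7}
$$

Then $J_{\rm opt}\le J_{\rm dle}\le J_{\rm hcre}$. We address two problems.

1. Can $J_{\rm dle}$ or $J_{\rm hcre}$ be approximated efficiently?
2. Can a convex design of (5) be guaranteed to match $J_{\rm hcre}$ and to come close to $J_{\rm opt}$?

## III. Tuning the Scalar Weights of HCREs

In this section $A=2I_2$ and $Q=M_i=I_2$. The argument rests on one observation: scalar weights cannot make a long path carry one coordinate well in one direction and the other coordinate well in the opposite direction.

### A. The Network of a Formula

Let $\varphi$ be a Boolean formula in conjunctive form whose clauses have at most three literals, either all positive or all negative. Satisfiability of such formulas is NP-complete [24, Problem LO2]. We may assume that the variable–clause incidence graph is connected. If it is not, add a new variable $v_0$ and the clauses $v_0\vee v$ for every variable $v$.

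For an integer $\ell\ge4$, build an undirected graph from internally disjoint paths.

- Each variable $v$ has nodes $v^-$ and $v^+$, joined by a *corridor* of length $\ell$.
- Each clause $c$ has a node. For each variable $v$ of $c$, a *link* of length $\ell$ joins this node to $v^+$ if $c$ is positive, and to $v^-$ if $c$ is negative.
- Each clause node has a *tail* of length $10\ell$, ending at a leaf $c^*$.

Set $\sigma=5^{-\ell}$ with $\ell$ even, and

$$
C_{v^-}=\operatorname{diag}(1,\sqrt\sigma),\qquad C_{v^+}=\operatorname{diag}(\sqrt\sigma,1).
$$

All other $C_i$ are zero. If $|\varphi|$ counts variables and clauses, then $N\le13\ell|\varphi|$.

By Lemma 1, the $P_i$ are diagonal. Fix a coordinate $a\in\{1,2\}$ and write $p_i=(P_i)_{aa}$ and $s_j=(C_j^\top C_j)_{aa}$, with a superscript $(a)$ when needed. Then (1) becomes

$$
p_i=1+\frac4{g_i},\qquad g_i=\sum_j\Big(\frac{l_{ij}}{p_j}+\nu_{ij}s_j\Big).\tag{8}
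$$

**Lemma 2.** *If $\varphi$ is satisfiable, then $J_{\rm hcre}\le 3N^3\,4^{12\ell}\,1.05^{\ell}$.*

*Proof.* Let $\nu=\mathcal L$. By (8), $p_i+\frac13\le(4/l_{ij})(p_j+\frac13)$. If $s_j=1$, the same holds with $p_j$ replaced by $1$. So every walk $i_0,\dots,i_t$ with $t\ge1$ and $s_{i_t}=1$ gives

$$
p_{i_0}\le\frac43\prod_{h=1}^t\frac4{l_{i_{h-1}i_h}}.\tag{9}
$$

Fix a satisfying assignment and give each node a preferred neighbor.

- Tail nodes point toward their clause.
- A clause node points into the link of a variable that satisfies it.
- Interior link nodes point toward their variable.
- Corridor nodes, including both ends, point toward $v^-$ if $v$ is true and toward $v^+$ if $v$ is false. That last node points to itself.

Let $\epsilon=1/256$. Each node puts weight $1-\epsilon$ on its preferred neighbor and spreads the remaining $\epsilon$ uniformly over $\mathcal N_i$. This is a tuning.

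From a tail node, the preferences lead through both ends of a corridor within $12\ell$ steps. Since $(1-\epsilon)^{-12}\le1.05$, (9) gives $p_i\le\frac43\,4^{12\ell}1.05^\ell$ in both coordinates.

From any other node, a walk of at most $2\ell$ steps reaches a node with $s_j=1$. All its steps have weight at least $\epsilon/3$, except for at most two, which have weight at least $\epsilon/N$. Since $12/\epsilon\le4^6$, (9) gives $p_i\le\frac43N^24^{12\ell}$. Summing over nodes and coordinates proves the claim. ∎

### B. A Lower Bound for Every Tuning

Fix any tuning and a coordinate. Define a Markov chain that, from node $i$,

- moves to $j$ and continues with probability $w_{ij}=l_{ij}/(g_ip_j)$;
- moves to $j$ and stops with probability $\beta_{ij}=\nu_{ij}s_j/g_i$.

These probabilities sum to one by (8). In this coordinate $\mathcal A=2[w_{ij}]$, and $\Gamma_{ij}=2\beta_{ij}/\sqrt{s_j}$ when $s_j>0$.

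Let $q_{j,t}$ be the probability that the chain started at $i$ stops at $j$ at step $t$. Expanding (4) and keeping only the measurement noise gives

$$
(\mathcal P_{ii})_{aa}\ge\sum_{j:s_j>0}\ \sum_{t\ge1}\frac{4^tq_{j,t}^2}{s_j}.\tag{10}
$$

Since $1/g_i\le p_i/4$, we also have

$$
\prod_{h=1}^tw_{i_{h-1}i_h}\le\frac{p_{i_0}}{p_{i_t}}\,4^{-t}\prod_{h=1}^tl_{i_{h-1}i_h}.\tag{11}
$$

In particular, the chain stops almost surely.

Number the corridor of $v$ as $0=v^-,1,\dots,\ell=v^+$. Let $\alpha_v^{(1)}$ be the probability that the chain of coordinate 1, started at $\ell-1$, reaches $1$ without leaving $\{1,\dots,\ell-1\}$. Let $\alpha_v^{(2)}$ be the corresponding probability for coordinate 2, from $1$ to $\ell-1$.

**Lemma 3.** *For every tuning and variable, $\min(\alpha_v^{(1)},\alpha_v^{(2)})\le72\,(5/6)^\ell$.*

*Proof.* We first show that $\sigma\le p_i^{(1)}/p_i^{(2)}\le1/\sigma$. Let $\rho$ be the largest of these ratios, and suppose $\rho>1/\sigma$. Then $s_j^{(1)}\ge s_j^{(2)}/\rho$, so $g_i^{(1)}\ge g_i^{(2)}/\rho$. By (8),

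$$
p_i^{(1)}\le1+\rho\,(p_i^{(2)}-1)<\rho\, p_i^{(2)}\quad\text{for all }i,
$$

which is a contradiction. The other bound is symmetric.

Cut a path from $\ell-1$ to $1$ at its first visits to $\ell-2,\dots,1$. The piece that starts at $h$ ends with the move $h\to h-1$. Since $\mathcal L$ is stochastic, the weights $4^{-t}\prod l$ of all possible such pieces sum to at most $\sum_{t\ge1}4^{-t}l_{h,h-1}=l_{h,h-1}/3$. By (11), and by the same argument for coordinate 2,

$$
\alpha_v^{(1)}\le\frac{p^{(1)}_{\ell-1}}{p^{(1)}_1}\prod_{h=2}^{\ell-1}\frac{l_{h,h-1}}3,\qquad
\alpha_v^{(2)}\le\frac{p^{(2)}_1}{p^{(2)}_{\ell-1}}\prod_{h=1}^{\ell-2}\frac{l_{h,h+1}}3.
$$

Since $l_{h,h-1}l_{h,h+1}\le1/4$, the product of the two bounds is at most

$$
\sigma^{-2}\,9^{-(\ell-2)}\,4^{-(\ell-3)}=\big(72(5/6)^\ell\big)^2.\qquad∎
$$

**Lemma 4.** *There is an absolute constant $\ell_0$ such that, if $\varphi$ is unsatisfiable and $\ell\ge\ell_0$, then*

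$$
J_{\rm dle}\ge\frac3{16N}\,4^{12\ell}\,1.25^\ell.
$$

*Proof.* Fix a tuning and put $\eta=72(5/6)^\ell$. Call $v$ false if $\alpha_v^{(1)}\le\eta$. Otherwise call it true; then $\alpha_v^{(2)}\le\eta$ by Lemma 3. Some clause $c$ is violated. By the symmetry exchanging signs and coordinates, assume that $c$ is positive, so that $\alpha_v^{(1)}\le\eta$ for all its variables.

Start the chain of coordinate 1 at $c^*$. Before it first reaches a node of the form $v^-$, it must cross the corridor of that variable from $\ell-1$ to $1$. Corridors of variables outside $c$ are at distance at least $13\ell$ from $c^*$. By the Markov property and a union bound over the starting time of the crossing, the chain stops at some $v^-$ before step $13\ell$ with probability at most $13\ell\eta$. This is at most $1/2$ for $\ell\ge\ell_0$.

So, with probability at least $1/2$, the stopping node and time lie in

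$$
\mathcal B=\{(v^+,t):t\ge11\ell\}\cup\{(v^-,t):t\ge13\ell\},
$$

where $v$ ranges over all variables. Since $s_{v^+}=5^{-\ell}$ and $4^{-2\ell}\le5^{-\ell}$,

$$
\sum_{(j,t)\in\mathcal B}s_j4^{-t}\le\tfrac43N\,5^{-\ell}4^{-11\ell}.
$$

The Cauchy–Schwarz inequality and (10) now give

$$
\tfrac14\le\Big(\sum_{\mathcal B}q_{j,t}\Big)^2\le(\mathcal P_{c^*c^*})_{11}\cdot\tfrac43N\,5^{-\ell}4^{-11\ell}.\qquad∎
$$

**Theorem 1.** *Fix $\varepsilon>0$, $A=2I_2$ and $Q=M_i=I_2$. Given a connected undirected graph and rational diagonal matrices $C_i$ with $\|C_i\|\le1$ and $(A,C)$ observable, it is NP-hard to approximate $J_{\rm hcre}$ within a factor $2^{N^{1-\varepsilon}}$. The same is true of $J_{\rm dle}$.*

*Proof.* Since $J_{\rm dle}\le J_{\rm hcre}$, Lemmas 2 and 4 apply to both quantities. The ratio of the two bounds is $(1.25/1.05)^\ell/(16N^4)$. Take $\ell$ to be a sufficiently large polynomial in $|\varphi|$, so that $\ell\ge N^{1-\varepsilon/2}$ and the ratio exceeds $4^{N^{1-\varepsilon}}$. The instance has polynomial bit length, and an approximation within the stated factor decides satisfiability. ∎

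**Remark 1.** Setting $\sigma=0$ can only increase the $P_i$, because the iteration of (8) is monotone. It does not affect Lemma 2. Hence $J_{\rm hcre}$ remains equally hard with only the three sensor models $\operatorname{diag}(1,0)$, $\operatorname{diag}(0,1)$ and $0$.

## IV. A Convex Design with Matrix Weights

### A. The Program and Its Comparison with HCREs

The unknowns are symmetric matrices $U_i,V_i,Z_i$ and matrices $G_i,H_{ij}$, with $H_{ij}=0$ for $j\notin\mathcal N_i$. Let

$$
\begin{aligned}
J_{\rm sdp}=\inf\ &\sum_i\big(\operatorname{tr}(U_iQ)+\operatorname{tr}Z_i\big)\\
\text{s.t. }&\sum_jH_{ij}=U_iA,\qquad
\begin{bmatrix}\mathbf U&\mathbf H\\ \star&\mathbf V\end{bmatrix}\ge0,\\
&\begin{bmatrix}V_i&V_i-G_iC_i\\ \star&U_i-M_i\end{bmatrix}\ge0,\qquad
\begin{bmatrix}V_i&G_i\\ \star&Z_i\end{bmatrix}\ge0\qquad\text{for all } i.
\end{aligned}\tag{12}
$$

**Lemma 5.** *For a feasible point of (12), the gains $W_{ij}=U_i^{-1}H_{ij}$ and $K_i=V_i^+G_i$ define a stable filter (5). Its cost $\sum_i\operatorname{tr}(M_i\mathcal P_{ii})$ is at most the objective value.*

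*Proof.* The constraints give $U_i\ge M_i>0$, $\sum_jW_{ij}=A$ and $V_iK_i=G_i$. Taking Schur complements,

$$
\mathbf W^\top\mathbf U\mathbf W\le\mathbf V,\qquad (I-K_iC_i)^\top V_i(I-K_iC_i)\le U_i-M_i,\qquad K_i^\top V_iK_i\le Z_i.
$$

Hence $\mathcal A^\top\mathbf U\mathcal A\le\mathbf U-\mathbf M$, which proves stability, and $\Gamma^\top\mathbf U\Gamma\le\mathbf Z$. Multiply (4) by $\mathbf U$ and take traces. Since $\mathbf U$ is block diagonal, this gives $\operatorname{tr}(\mathbf M\mathcal P)\le\operatorname{tr}\mathbf Z+\sum_i\operatorname{tr}(U_iQ)$. ∎

To bound $J_{\rm sdp}$, we construct feasible points from simpler objects. Put $F=A^\top$. A *backward walk from $(r,\xi)$* is a random sequence of nodes $\theta_t$, vectors $z_t$ and inputs $u_t$, adapted to a filtration $(\mathcal F_t)$, such that $\theta_0=r$, $z_0=\xi$ and, for $t\ge1$,

$$
\theta_t\in\mathcal N_{\theta_{t-1}},\qquad \mathbb E\{z_t+C_{\theta_t}^\top u_t\mid\mathcal F_{t-1}\}=Fz_{t-1}.\tag{13}
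$$

Its *cost* is $\mathbb E\sum_{t\ge1}(z_{t-1}^\top Qz_{t-1}+|u_t|^2)$.

A deterministic backward walk is called a *route*. A route of finite cost describes the estimator $\sum_tu_t^\top y_{\theta_t,k-t}$ of $\xi^\top x_k$, and its cost is the error variance of that estimator.

**Lemma 6 (Superposition).** *Write $M_r=\sum_a\xi_{ra}\xi_{ra}^\top$, and choose a backward walk from each $(r,\xi_{ra})$. Then $J_{\rm sdp}$ is at most the sum of their costs.*

*Proof.* Assume the costs are finite. Since $Q>0$, all the series below converge absolutely. Let $\langle\cdot\rangle$ denote the expectation summed over all the walks and all $t\ge1$. With $\bar z_t=z_t+C_{\theta_t}^\top u_t$, define

$$
\begin{gathered}
U_i=\langle 1_{\theta_{t-1}=i}\,z_{t-1}z_{t-1}^\top\rangle,\qquad
H_{ij}=\langle 1_{\theta_{t-1}=i,\,\theta_t=j}\,z_{t-1}\bar z_t^\top\rangle,\\
V_j=\langle 1_{\theta_t=j}\,\bar z_t\bar z_t^\top\rangle,\qquad
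G_j=\langle 1_{\theta_t=j}\,\bar z_tu_t^\top\rangle,\qquad
Z_j=\langle 1_{\theta_t=j}\,u_tu_t^\top\rangle.
\end{gathered}
$$

Condition (13) gives the sparsity of $\mathbf H$ and the identity $\sum_jH_{ij}=U_iA$. Moreover,

$$
U_j-M_j=\langle 1_{\theta_t=j}\,z_tz_t^\top\rangle,\qquad V_j-G_jC_j=\langle 1_{\theta_t=j}\,\bar z_tz_t^\top\rangle.
$$

Let $e_i$ be the standard basis of $\mathbb R^N$. The three block matrices in (12) are then the summed second moments of

$$
\begin{bmatrix}e_{\theta_{t-1}}\otimes z_{t-1}\\ e_{\theta_t}\otimes\bar z_t\end{bmatrix},\qquad
1_{\theta_t=i}\begin{bmatrix}\bar z_t\\ z_t\end{bmatrix},\qquad
1_{\theta_t=i}\begin{bmatrix}\bar z_t\\ u_t\end{bmatrix},
$$

so they are positive semidefinite. The objective equals the total cost. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $P_r(\mathcal L)$ solve (1) with $\nu=\mathcal L$. For any decomposition $M_r=\sum_a\xi_{ra}\xi_{ra}^\top$,*

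$$
J_{\rm sdp}\le\sum_{r,a}\inf_{\mathcal L}\ \xi_{ra}^\top P_r(\mathcal L)\,\xi_{ra}\le J_{\rm hcre}.
$$

*Proof.* Fix $r$, $\xi$ and $\mathcal L$. When $(\theta_{t-1},z_{t-1})=(i,z)$, put $w=\bar P_iFz$. Choose $\theta_t=j$ with probability $l_{ij}$, and set $z_t=P_j^{-1}w$ and $u_t=C_jw$. By (1), the conditional mean in (13) is $\bar P_i^{-1}w=Fz$, and

$$
\mathbb E\{z_t^\top P_{\theta_t}z_t+|u_t|^2\mid\mathcal F_{t-1}\}=w^\top\bar P_i^{-1}w=z^\top(P_i-Q)z.
$$

Summing over $t$ shows that this walk costs at most $\xi^\top P_r\xi$. Lemma 6 allows a different $\mathcal L$ for each pair $(r,a)$, which gives the first inequality. The second follows from (7). ∎

**Remark 2.** The hardness in Theorem 1 arises because different nodes and directions need conflicting weights. Theorem 2 shows that a single matrix-weighted filter meets all these demands in total cost.

### B. Comparison with the Optimal Estimator

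Let $\pi_s,\pi_c,\pi_u$ be the spectral projections of $F$ for the eigenvalues inside, on and outside the unit circle. Put $\pi=\pi_c+\pi_u$. Negative powers of $F$ are taken on the range of $\pi$. Let $m$ be the size of the largest Jordan block of $A$ on the unit circle, with $m=0$ if there is none.

Suppose $\|C_i\|\le b$. From now on, $c$ denotes positive constants that depend only on $A$, $Q$ and $b$.

**Lemma 7.** *Fix a node $r$ and a vector $\xi$.*

*(a) There are sequences $z_t$ and $u_{j,t}$, with $z_0=\xi$ and $u_{j,t}=0$ for $t<\tau_{rj}$, such that*

$$
z_t=Fz_{t-1}-\sum_jC_j^\top u_{j,t},\qquad \|z\|^2+\sum_j\|u_j\|^2\le c\,\xi^\top\Pi_r\xi.\tag{14}
$$

*(b) If $L$ routes start at $r$ and their initial vectors sum to $\xi$, then some backward walk from $(r,\xi)$ costs at most $L$ times their total cost.*

*(c) A route with vectors $z'_t$ and inputs $u'_t$ costs at most $c(|\pi_sz'_0|^2+\|u'\|^2+\|\pi z'\|^2)$.*

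*Proof.* (a) With $X_t$ as in (6), put

$$
w_t=\Big(X_t^{-1}+\sum_{j:\tau_{rj}\le t}C_j^\top C_j\Big)^{-1}Fz_{t-1},\qquad z_t=X_t^{-1}w_t,
$$

and $u_{j,t}=C_jw_t$ for $t\ge\tau_{rj}$. The recursion in (14) holds, and

$$
z_t^\top X_tz_t+\sum_j|u_{j,t}|^2=z_{t-1}^\top(X_{t-1}-Q)z_{t-1}.
$$

Sum over $t$ and use $Q>0$.

(b) At step 1, choose one route uniformly at random and follow it with its vectors and inputs multiplied by $L$. Then (13) holds. The term $\xi^\top Q\xi$ is at most $L$ times the sum of the corresponding terms of the routes, by convexity. Every later term is exactly $L$ times the corresponding sum.

(c) The component $\pi_sz'_t$ is the state of a fixed Schur stable system with input $-\pi_sC_{\theta_t}^\top u'_t$. ∎

**Theorem 3.** *Let Assumption 1 hold and $\|C_i\|\le b$. Then (12) is feasible, and for every network and all $M_i>0$,*

$$
J_{\rm opt}\le J_{\rm sdp}\le\kappa J_{\rm opt},\qquad
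\kappa=\begin{cases}cN,&m=0,\\ cN^{4m+2},&m\ge1,\end{cases}
$$

*where $c$ depends only on $A$, $Q$ and $b$.*

*Proof.* The lower bound follows from Lemma 5. For the upper bound, by Lemma 6, it suffices to construct from each $(r,\xi)$ a backward walk of cost at most $\kappa\,\xi^\top\Pi_r\xi$. Take $z_t,u_{j,t}$ from (14). These use many sensors at each step, whereas a route can use only one. We redistribute the inputs over $N+1$ routes.

*Step 1: moving one input.* Let $\phi(h)=(1+h)^{m-1}$ if $m\ge1$. If $m=0$, let $\phi(h)=\varrho^h$ for a suitable $\varrho\in(0,1)$. In both cases $\|F^{-h}\pi\|\le c\,\phi(h)$. By the Cayley–Hamilton theorem,

$$
F^{-h}\pi=\sum_{q=0}^{n-1}\gamma_q(h)F^{-q}\pi,\qquad|\gamma_q(h)|\le c\,\phi(h),\qquad h\ge0,\tag{15}
$$

where the bound holds for the coefficients of least norm.

For $1\le s\le t$, the *substitute of $u_{j,t}$ at time $s$* consists of the inputs $\gamma_q(t-s)u_{j,t}$, applied at node $j$ at the times $s+q$, $0\le q<n$.

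Put $\zeta_{j,t}=F^{-t}\pi C_j^\top u_{j,t}$. Start the recursion in (14) from $\zeta_{j,t}$, and drive it either by $u_{j,t}$ alone or by its substitute alone. By (15), the $\pi$-components of the two trajectories are, respectively,

$$
\alpha^{j,t}_k=1_{k<t}\,F^{-(t-k)}\pi C_j^\top u_{j,t},\qquad
\beta^{j,t}_k=\sum_{q:\,s+q>k}\gamma_q(t-s)F^{-(s+q-k)}\pi C_j^\top u_{j,t}.
$$

Consequently:

- $\beta_k^{j,t}=\alpha_k^{j,t}$ for $k<s$;
- $|\beta_k^{j,t}|\le c\,\phi(t-s)|u_{j,t}|$ for $s\le k<s+n$;
- $\beta_k^{j,t}=0$ for $k\ge s+n$.

For $j=1,\dots,N$, route $j$ follows a shortest path and stays at node $j$ from time $\tau_{rj}$ on. Route 0 is specified below.

*Step 2: the case $m=0$.* Give route $j$ the initial vector $\xi_j=\sum_t\zeta_{j,t}$ and, as its input, the sum of the substitutes of all the $u_{j,t}$ at time $s=\tau_{rj}$. Its $\pi$-component is $\sum_t\beta^{j,t}$. Put

$$
\chi_j=\sum_{t\ge s}\varrho^{t-s}|u_{j,t}|\le c\|u_j\|.
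$$

The $n$ inputs of this route are bounded by $c\chi_j$. Its $\pi$-component is bounded by $c\varrho^{\max(s-k,0)}\chi_j$ at time $k$, and vanishes for $k\ge s+n$. By Lemma 7(c), the route costs at most $c\|u_j\|^2$.

By (14), $F^{-k}\pi z_k=\pi\xi-\sum_j\sum_{t\le k}\zeta_{j,t}$. The left side tends to zero, so $\sum_j\xi_j=\pi\xi$. Let route 0 stay at $r$, with initial vector $\pi_s\xi$ and no input. The total cost is at most $c\,\xi^\top\Pi_r\xi$, and Lemma 7(b) gives $\kappa=cN$.

*Step 3: the case $m\ge1$.* Let $T=N(N+n)$. Route 0 visits all nodes in turn, ending at $r$, and repeats with period $T$. It allots $N+n$ steps to each node, travelling there first and then waiting. It therefore stays at every node for at least $n$ consecutive steps in each period.

Distribute the inputs as follows.

- For $\tau_{rj}\le t\le T$, give route $j$ the substitute of $u_{j,t}$ at time $\tau_{rj}$.
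- For $t>T$, give route 0 the substitute of $u_{j,t}$ at a time $s\in(t-T,t]$ that begins an $n$-step stay at $j$.

The initial vectors are $\xi_j=\sum_{t\le T}\zeta_{j,t}$ and $\xi_0=\xi-\sum_j\xi_j$. By linearity, the $\pi$-component of route $j$ is $\sum_{t\le T}\beta^{j,t}$, and that of route 0 is

$$
\pi z-\sum_j\sum_{t\le T}\alpha^{j,t}+\sum_j\sum_{t>T}(\beta^{j,t}-\alpha^{j,t}).
$$

Every summand indexed by $(j,t)$, and every substitute, is bounded by $cT^{m-1}|u_{j,t}|$ and vanishes at times $k$ with $|k-t|>T$. Thus each is nonzero at no more than $2T+1$ times, and at most $N(2T+1)$ pairs $(j,t)$ contribute at any time.

By the Cauchy–Schwarz inequality and Lemma 7(c), the total cost is at most

$$
c\Big(\|z\|^2+NT^{2m}\sum_j\|u_j\|^2\Big)\le cNT^{2m}\,\xi^\top\Pi_r\xi.
$$

Lemma 7(b) gives $\kappa=cN^2T^{2m}\le cN^{4m+2}$. ∎

**Remark 3.** The choice $M_i=\Pi_i^{-1}$ gives $J_{\rm opt}=nN$. One filter (5) then satisfies $\Pi_i\le\mathcal P_{ii}\le2nN\kappa\,\Pi_i$ at all nodes simultaneously.

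Large networks are usually built from a few kinds of sensors. For a sensor model $C^{(\alpha)}$, let $O_\alpha$ be the smallest $F$-invariant subspace containing the range of $C^{(\alpha)\top}$.

**Assumption 3.** All $C_i$ belong to a fixed finite list $\{C^{(\alpha)}\}$. For every $\alpha$ and every set $\mathcal J$ of indices, the subspace $\pi_cO_\alpha\cap\sum_{\beta\in\mathcal J}\pi_cO_\beta$ has an $F$-invariant complement in $\pi_cO_\alpha$.

The complement condition holds for every list when $m\le1$, that is, when the unit-circle eigenvalues are semisimple or absent.

**Theorem 4.** *Under Assumptions 1 and 3, $J_{\rm sdp}\le cJ_{\rm opt}$ for all $M_i>0$. The constant depends only on $A$, $Q$ and the list. It does not depend on $N$, the graph or the placement of the sensors.*

*Proof.* Constants may now depend on the list. The list has finitely many subsets and orderings, so the linear maps chosen below have uniformly bounded norms.

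Fix $(r,\xi)$ and take $z$ from (14). Let $\tau_\alpha$ be the smallest $\tau_{rj}$ among the nodes of model $\alpha$. Number the models present in the network so that $\tau_1\le\tau_2\le\cdots$.

The vector $d_t=Fz_{t-1}-z_t$ lies in $\sum_{\alpha:\tau_\alpha\le t}O_\alpha$, and $\|d\|\le c\|z\|$. Write

$$
d_t=\sum_{\alpha:\tau_\alpha\le t}d_{\alpha,t},\qquad d_{\alpha,t}\in O_\alpha,\qquad|d_{\alpha,t}|\le c|d_t|.
$$

Let $D_\alpha$ be an invariant complement of $\pi_cO_\alpha\cap\sum_{\beta<\alpha}\pi_cO_\beta$ in $\pi_cO_\alpha$. Then $D_1\oplus\dots\oplus D_\alpha=\sum_{\beta\le\alpha}\pi_cO_\beta$. By detectability, the sum of all the $D_\alpha$ is the range of $\pi_c$.

Let $\Delta_\alpha$ be $\pi_c$ followed by the projection onto $D_\alpha$ in this decomposition. It commutes with $F$ and annihilates $O_\beta$ for $\beta<\alpha$. Hence $\Delta_\alpha z_k=F^k\Delta_\alpha\xi$ for $k<\tau_\alpha$. Define

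$$
\xi_\alpha=\Delta_\alpha\xi+\sum_{t\ge\tau_\alpha}F^{-t}\pi_ud_{\alpha,t}\in O_\alpha.
$$

Since $F^{-k}\pi_uz_k\to0$, we have $\sum_\alpha\xi_\alpha=\pi\xi$. For $k<\tau_\alpha$,

$$
F^k\xi_\alpha=\Delta_\alpha z_k+\sum_{t\ge\tau_\alpha}F^{-(t-k)}\pi_ud_{\alpha,t}.
$$

The norms $\|F^{-h}\pi_u\|$ are summable, so Young's inequality gives $\sum_{k<\tau_\alpha}|F^k\xi_\alpha|^2\le c\|z\|^2$.

Route $\alpha$ starts from $\xi_\alpha$, goes to a nearest node of model $\alpha$, and stays there. It uses no input before time $\tau_\alpha$. Its vector at time $\tau_\alpha-1$ lies in $O_\alpha$, which is the reachable subspace of $(F,C^{(\alpha)\top})$. The next $n$ inputs can therefore steer it to zero at cost at most $c|F^{\tau_\alpha-1}\xi_\alpha|^2$. So this route costs at most $c\|z\|^2$.

Add a route that stays at $r$, with initial vector $\pi_s\xi$ and no input. The number of routes is at most one more than the length of the list. Lemma 7(b), (14) and Lemma 6 complete the proof. ∎

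### C. A Polynomial Loss Is Necessary for General Sensors

The next result shows that no method of choosing the gains in (5) can replace the factor in Theorem 3 by a subpolynomial one.

**Theorem 5.** *Let $n=1$, $A=2$ and $Q=1$. There are $\delta>0$ and arbitrarily large directed networks satisfying Assumption 1, with $|C_i|\le1$ and suitable $M_i>0$, on which every stable filter (5) has cost at least $N^\delta J_{\rm opt}$.*

*Proof. Step 1: a matrix that is poorly approximated at low rank.* Index the rows and columns of $E_1$ by the two-element subsets of $\{1,\dots,d\}$. An entry is one if the two subsets meet, and zero otherwise. If $B$ is the element–subset incidence matrix, then $E_1=B^\top B-I$ and $BB^\top=(d-2)I+\mathbf 1\mathbf 1^\top$. So $E_1$ has eigenvalues $2d-3$, $d-3$ and $-1$, with multiplicities $1$, $d-1$ and $d(d-3)/2$.

Let $\mu_i$ be the squared eigenvalues divided by $\|E_1\|_F^2=d(d-1)(2d-3)/2$. The three groups contribute to $\sum_i\mu_i\ln(d\mu_i)$, respectively, at most $(4\ln4)/d$, at most $0$, and $-(1+o(1))(\ln d)/d$. Fix $d$ large enough that the sum is negative.

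This sum is the derivative of $\sum_i\mu_i(d\mu_i)^{p-1}$ at $p=1$. Hence, for some $p>1$,

$$
\eta=\Big(d^{\,p-1}\sum_i\mu_i^p\Big)^{1/p}<1.
$$

Let $E=E_1^{\otimes h}$. It has $n_0=\binom d2^h$ rows, each containing $\Delta=(2d-3)^h$ ones. By Hölder's inequality, its $d^h$ largest squared singular values sum to at most $\Lambda=\eta^hn_0\Delta$. In particular, $\Lambda\ge1$.

*Step 2: the network.* Take $n_0$ sensors and $n_0$ targets, each indexed by $h$-tuples of two-element subsets. Take $d^h$ relays, indexed by $h$-tuples of elements. A relay hears the sensors, and is heard by the targets, whose tuples contain it coordinatewise. Add a directed chain of $n_0$ nodes, whose first node hears all targets and whose last node is heard by all sensors. The graph is strongly connected and $N\le4n_0$.

Let $C_j=\Delta^{-1/2}$ at the sensors and $C_j=0$ elsewhere. For a target $i$ and a sensor $j$, we have $\tau_{ij}=2$ if $E_{ij}=1$, and $\tau_{ij}\ge n_0$ otherwise. Averaging the $\Delta$ measurements available at lag two gives $\Pi_i\le16+4+1=21$. Put $M_i=1$ at the targets, and take the other $M_i$ so small that $J_{\rm opt}\le22n_0$.

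*Step 3: the bound.* Take a stable filter (5), and let $\Sigma$ be the sum of the error variances of the targets. Let $X$ be the target–sensor block of

$$
(2I-\mathcal A)^{-1}\Gamma=\sum_{t\ge1}2^{-t}\mathcal A^{t-1}\Gamma.
$$

Since $\mathcal A\mathbf 1+\Gamma\mathbf C\mathbf 1=\mathbf W\mathbf 1=2\cdot\mathbf 1$, each row of $X$ sums to $\sqrt\Delta$.

A target hears only itself and relays. So, on the sensor columns, row $i$ of $(\lambda I-\mathcal A)^{-1}\Gamma$ is a combination of the relay rows whenever $i$ is a target and $\lambda\ne\mathcal A_{ii}$. Letting $\lambda\to2$ gives $\operatorname{rank}X\le d^h$.

The entry $(\mathcal A^{t-1}\Gamma)_{ij}$ vanishes for $t<\tau_{ij}$. By the Cauchy–Schwarz inequality and (4),

$$
\tfrac34\sum_{i,j}4^{\tau_{ij}}X_{ij}^2\le\Sigma.
$$

Hence $\|X\|_F^2\le\Sigma$, and the entries with $E_{ij}=0$ have absolute sum at most $n_0(\frac43 4^{-n_0}\Sigma)^{1/2}\le\sqrt\Sigma$. By von Neumann's trace inequality and the rank bound, $\sum_{ij}E_{ij}X_{ij}\le\sqrt{\Lambda\Sigma}$. Therefore

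$$
n_0\sqrt\Delta=\sum_{i,j}X_{ij}\le2\sqrt{\Lambda\Sigma},
$$

so $\Sigma\ge n_0\eta^{-h}/4\ge\eta^{-h}J_{\rm opt}/88$. Since $N\le4\binom d2^h$, the claim follows for large $h$. ∎

## V. Examples

Two analytic examples illustrate the results.

*Example 1: a path.* Apply the construction of Section III to the unsatisfiable formula $v\wedge\neg v$. The graph is a path with $N=23\ell+1$ nodes, two of which carry sensors. In each coordinate, every node is within $12\ell$ hops of a sensor with $s_j=1$. One such measurement at lag $t$ gives a prediction variance of at most $\frac43 4^t$, so $J_{\rm opt}\le3N4^{12\ell}$. For large $\ell$, Theorem 3 and Lemma 4 give

$$
J_{\rm sdp}\le cN\,J_{\rm opt},\qquad J_{\rm dle}\ge\frac{1.25^{(N-1)/23}}{16N^2}\,J_{\rm opt}.
$$

The true error of every filter (3), however it is tuned, is therefore exponentially larger than that of the filter obtained from (12).

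*Example 2: target tracking.* The tracking experiment in [1] uses

$$
A=I_2\otimes\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C^{(1)}=[1,0,0,0],\quad C^{(2)}=[0,0,1,0],\quad C^{(3)}=0.
$$

Here $O_1=\operatorname{span}(e_1,e_2)$, $O_2=\operatorname{span}(e_3,e_4)$ and $O_3=\{0\}$. Each intersection in Assumption 3 is either zero or all of $O_\alpha$, so the assumption holds although $m=2$. By Theorem 4, the design (12) is within one fixed factor of the optimal estimator on every strongly connected network that contains both kinds of position sensor.

## VI. Conclusion

For one exchange per period, the scalar weights of HCREs cannot be optimized in polynomial time, even to within a factor $2^{N^{1-\varepsilon}}$ of the optimal value, unless P = NP. Their best choice can also be exponentially far from what the network allows. Matrix weights need no more online communication and can be designed by one SDP. Its value is at most the best HCRE bound. For a fixed plant with bounded sensors, it is within a polynomial factor of the best possible cost, and under Assumption 3 it is within a constant factor.

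The design is offline and uses the whole model and graph. The exponents in Theorems 3 and 5 do not match, and the exact polynomial order of the loss remains open.
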